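\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\resp}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\KL}{D_{KL}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Pr}{\mathbf{P}}

\begin{document}

\title[Binary data beyond linear noise]{Bayesian inference in epidemics: binary data beyond the linear noise approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much can be learned about the dynamics of a disease when each measurement only tells whether the prevalence exceeds a threshold. Under a linear noise approximation, Bronstein, Engblom and Marin found that a pseudo-posterior concentrates on a curve in a three-dimensional parameter space. We let the prevalence diffuse in an arbitrary unknown potential and prove that the undetermined set is still just a curve: at any fixed sampling step, the binary sequence determines the whole potential up to a dilation about the threshold. The exact posterior converges to the prior conditioned on this curve. For a bounded prevalence range and a drift with $s$ derivatives, we show that $N$ measurements locate the curve to within order $(\log N)^{-s/2}$, and that this is the minimax rate. A block pseudo-likelihood attains the same rate with blocks of length of order $\log\log N$, and this order is necessary.
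\end{abstract}

\maketitle

\section{Introduction}

Inexpensive forms of disease surveillance, such as pooled or environmental tests, often return a single bit per occasion. Before a model is fitted to such records, one would like to know which of its features the data can resolve and which are left to the prior. In this paper we answer that question for scalar diffusion models of the prevalence.

Our starting point is the work of Bronstein, Engblom and Marin \cite{BEM}. They describe the prevalence as a diffusion in an \emph{epidemiological potential} and approximate the potential by a parabola, which gives an Ornstein--Uhlenbeck process with three parameters. They also replace the likelihood by a product of probabilities of blocks of fixed length. Their non-identifiability theorem \cite[Theorem~4.2]{BEM} says that the resulting posterior concentrates on a curve, along which the data carry no information. General potentials are mentioned there but not analyzed. Since one of three parameters is already lost in the linear case, one might expect most of a general potential to be lost as well.

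For a diffusion observed \emph{exactly} at a fixed time step, the nonparametric theory is well developed. Gobet, Hoffmann and Rei\ss\ \cite{GHR} found the minimax rates, which are polynomial in the sample size, and Nickl and S\"ohl \cite{NS} proved corresponding posterior contraction. For partially observed Markov models, Douc, Olsson and Roueff \cite{DOR} give general posterior consistency results, in which the question of identifiability is left to the model at hand. For finite chains seen through a two-valued function, Fredkin and Rice \cite{FR} showed how two-dimensional dwell time densities determine the observed law and limit the number of identifiable rates.

Closer to our methods is inverse spectral theory. By Krein's theory of strings, the inverse local time at a point determines a diffusion on a half-line up to a change of coordinate \cite{Knight,KW}. This is the continuous-time idea behind our uniqueness lemma. Reconstruction from exit data is studied in \cite{BC,NV}, and stability under finitely many spectral data in \cite{MW,Savchuk}. Our observations contain neither crossing times nor spectral data. The main difficulty is to extract the latter from a sampled binary sequence without losing in the rate. We know of no earlier identifiability result or rate for an unknown potential under this observation scheme.

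We improve on \cite[Theorem~4.2]{BEM} in three ways. First, we remove both the linearization and the block approximation, and prove that the singular set remains one-dimensional among all potentials (Theorem~\ref{th:limit}). Second, on a bounded range we determine how fast the posterior approaches this set. For a drift with $s$ bounded derivatives the rate is $(\log N)^{-s/2}$, with a matching minimax lower bound (Theorems~\ref{th:rate} and~\ref{th:sharp}). Third, we find the order of the block length, $\log\log N$, at which the pseudo-likelihood of \cite{BEM} becomes rate optimal.

In \S\ref{sec:model} we set up the model and collect two tools. Identifiability and the limit of the posterior are treated in \S\ref{sec:ident}. The quantitative analysis occupies \S\ref{sec:rate}, and \S\ref{sec:conclusions} discusses the scope of the results.

\section{Diffusion in an epidemiological potential}
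\label{sec:model}

We first separate the parameters into a shape and a scale. We then relate the shape to the response of the process at the threshold, and record a deviation bound for the observed frequencies.

\subsection{Shape and scale}

Let the prevalence solve
\begin{equation}
  dX(t) = -E'(X(t))\,dt+\sigma\,dW(t)
\end{equation}
on a closed interval, bounded or not, with reflection at finite end points. The potential $E$, the noise level $\sigma>0$ and the interval are all unknown. The data are
\[
  Y_i = \one_{X(ih)\ge c},\qquad i=0,\ldots,N,
\]
where the step $h>0$ is fixed and the threshold $c$ is a known interior point. The process $Z=\sqrt2(X-c)/\sigma$ lives on an interval $I$ with end points $-\ell_-<0<\ell_+$, and
\begin{equation}
  \label{eq:Z}
  dZ = b(Z)\,dt+\sqrt2\,dW,\qquad
  b(x) = -\frac{\sqrt2}{\sigma}E'\Big(c+\frac{\sigma x}{\sqrt2}\Big).
\end{equation}
We call $\theta=(I,b)$ the \emph{shape} and parametrize the model by $(\theta,\sigma)$. Let $\Theta$ be the standard Borel space of shapes for which $b$ is locally Lipschitz and $\exp\int_0^x b$ is integrable over $I$. Normalizing this function gives the stationary density $\rho$, and $\Pr_\theta$ denotes the stationary law. As $Y_i=\one_{Z(ih)\ge0}$, the law of the data is constant along each curve
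\[
  \mathcal{E}(\theta) = \{(\theta,\sigma);\ \sigma>0\}.
\]

In the linear case $E'(x)=\mu(x-\alpha)$, the parameters used in \cite{BEM} are $\alpha$, $\beta=e^{-\mu h}$ and $\gamma=2\mu\sigma^{-2}/(1-\beta^2)$. Then
\[
  b(x) = -\mu x-\sqrt{\mu(1-\beta^2)}\,\sqrt\gamma\,(c-\alpha).
\]
Thus $\mathcal{E}(\theta)$ is exactly their singular curve, on which $\beta$ and $\sqrt\gamma(c-\alpha)$ are constant.

Fix $R\ge1$ and an integer $s\ge1$. We shall use two compact classes of shapes.
\begin{itemize}
\item $\Theta_{\R}$ consists of the shapes with $I=\R$, $|b(0)|\le R$, $\|b'\|_\infty\le R$, and $b(x)\sgn x\le-1/R$ for $|x|\ge R$. It carries the topology of locally uniform convergence. For $R$ large it contains any given compact family of Ornstein--Uhlenbeck shapes.
\item $\Theta_s$ consists of the shapes with $\ell_\pm\in[1/R,R]$ and $\|b\|_{W^{s,\infty}(I)}\le R$. With drifts extended by zero, it carries the metric
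\begin{equation}
  d(\theta,\tilde\theta) = |\ell_--\tilde\ell_-|+|\ell_+-\tilde\ell_+|+\int_\R|b-\tilde b|\,dx.
\end{equation}
\end{itemize}
Unless stated otherwise, $C$ and $\kappa$ denote large and small positive constants which depend only on $s$, $R$ and $h$, and may change from line to line. A tilde marks objects belonging to a second shape $\tilde\theta$.

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(I,\rho)$. The form $\int|f'|^2\rho$ on $H^1(I,\rho)$ defines the self-adjoint operator $Af=-\rho^{-1}(\rho f')'$, and $P=e^{-hA}$ is the transition operator of the sampled process. The symbol $\chi$ denotes both $\one_{x\ge0}$ and multiplication by this function.

\subsection{The response at the threshold}

Let $I_\pm$ be the parts of $I$ on either side of $0$. For $z\notin[0,\infty)$ let $G_\pm^z\in H^1(I_\pm,\rho)$ be the unique solution of
\begin{equation}
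  \label{eq:green}
  \int_{I_\pm}\big((G_\pm^z)'f'-zG_\pm^zf\big)\rho = f(0)\quad\text{for all } f\in H^1(I_\pm,\rho).
\end{equation}
The \emph{Weyl functions} are $m_\pm(z)=G_\pm^z(0)$. Testing two such equations against each other's solutions gives
\begin{equation}
  \label{eq:resolvent}
  m_\pm(z)-m_\pm(z') = (z-z')\int_{I_\pm}G_\pm^zG_\pm^{z'}\rho.
\end{equation}
Moreover $m_\pm(-\lambda)\to0$ as $\lambda\to\infty$. To see this, take $f=G_\pm^{-\lambda}$ in \eqref{eq:green} and use $f(0)^2\le\epsilon\int|f'|^2\rho+C_\epsilon\int f^2\rho$, which gives $m_\pm^2\le\epsilon m_\pm$ for large $\lambda$.

Let $u$ solve the wave equation $u_{tt}=\rho^{-1}(\rho u_x)_x$ on $I_+$, with $u=0$ for $t<0$, with $-\rho(0)u_x(0,t)=\delta(t)$, and with a Neumann condition at $\ell_+$ if this is finite. Its Laplace transform in time is $G_+^{-\zeta^2}$. Hence the \emph{response} $\resp=u_t(0,\cdot)$ is the causal distribution with Laplace transform $\zeta m_+(-\zeta^2)$, $\operatorname{Re}\zeta>0$. The following facts are classical \cite{BB,Symes}, and we include the short proof.

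\begin{lemma}[\textit{Local response}]
  \label{lem:response}
  There is a continuous function $q$ such that
  \[
    \resp = \rho(0)^{-1}(\delta+2q\one_{t>0})\quad\text{on } t<2\ell_+.
  \]
  If $\theta\in\Theta_s$, then $\|q\|_{W^{s,\infty}(0,2\ell_+)}\le C$. For any two shapes and $L<\min(\ell_+,\tilde\ell_+)$,
  \begin{equation}
    \label{eq:layer}
    \sup_{[0,L]}|b-\tilde b|\le C'\sup_{[0,2L]}|q-\tilde q|,
  \end{equation}
  where $C'$ depends only on upper bounds for $L$ and for $|b|,|\tilde b|$ on $[0,L]$.
\end{lemma}

\begin{proof}
  Put $a=b/2$ and $u_\pm=\frac12\sqrt{\rho(0)\rho}\,(u_t\mp u_x)$. Then $(\partial_t\pm\partial_x)u_\pm=\pm au_\mp$, and at $x=0$ we have $u_+-u_-=\delta$ and $u_++u_-=\rho(0)\resp$. The region $t+x<2\ell_+$ is not influenced by the far end point. There the solution is $u_+=\delta(t-x)+v\one_{t>x}$ and $u_-=w\one_{t>x}$, where
  \[
    v_t+v_x=aw,\quad w_t-w_x=-av,\quad v(0,t)=w(0,t),\quad w(x,x)=-a(x)/2.
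  \]
  Integration along characteristics turns this into a Volterra system in $t$. It has a unique continuous solution, bounded on $t+x\le2L$ in terms of $L$ and $\sup_{[0,L]}|a|$. The first claim follows with $q=w(0,\cdot)$.

  Suppose $a$ is smooth and $(v,w)$ solves the system with diagonal data $w(x,x)=g(x)$. Then $v(x,x)=g(0)+\int_0^xag$, and $(v_t,w_t)$ solves the same system with diagonal data $\frac12(g'(x)-a(x)v(x,x))$. By induction, $\partial_t^jw$ is bounded in terms of $\|a\|_{W^{j,\infty}}$. Mollification of $a$ gives the second claim.

  Finally, for $x\le t\le2L-x$,
  \begin{align*}
    v(x,t)&=q(t-x)+\int_0^xa(y)w(y,t-x+y)\,dy,\\
    w(x,t)&=q(t+x)+\int_0^xa(y)v(y,t+x-y)\,dy.
  \end{align*}
  Let $D(x)$ be the supremum of $|v-\tilde v|+|w-\tilde w|$ over these $t$. The diagonal condition gives $|a(x)-\tilde a(x)|\le2D(x)$. Hence $D(x)\le2\sup|q-\tilde q|+C'\int_0^xD$, and Gr\"onwall's inequality yields \eqref{eq:layer}.
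\end{proof}

\subsection{Block frequencies}

Let $\varphi_\theta^p$ be the law of $(Y_0,\ldots,Y_p)$ under $\Pr_\theta$. The exact likelihood and the pseudo-likelihood of \cite{BEM} are, respectively,
\begin{equation}
  \label{eq:lik}
  L_N(\theta)=\varphi_\theta^N(Y_0,\ldots,Y_N),\qquad
  \mathcal{L}_N^p(\theta)=\prod_{i=0}^{N-p}\varphi_\theta^p(Y_i,\ldots,Y_{i+p}).
\end{equation}
Let $\hat\varphi^p$ be the empirical law of the blocks in this product.

\begin{lemma}[\textit{Concentration}]
  \label{lem:conc}
  For $\theta\in\Theta_{\R}\cup\Theta_s$, $p\le N/2$ and $x>0$,
  \[
    \Pr_\theta\big(\|\hat\varphi^p-\varphi_\theta^p\|_1\ge x\big)\le C^{p+1}\exp(-C^{-p-1}Nx^2).
  \]
\end{lemma}

\begin{proof}
  By Muckenhoupt's inequality \cite{Muck}, the Poincar\'e constant of $\rho$ is at most four times the larger of $\sup_{x>0}\int_x^{\ell_+}\rho\int_0^x\rho^{-1}$ and its analogue on $I_-$. These are uniformly bounded on both classes. Thus $P$ has norm $\lambda\le1-\kappa$ on centered functions. By \cite[Theorem~2.1]{FJS}, the average of a $[0,1]$-valued function over $n$ steps of the stationary chain deviates from its mean by more than $t$ with probability at most $2\exp(-2nt^2(1-\lambda)/(1+\lambda))$.

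  Fix a string $y$. Let $f_i$ indicate that the block starting at $i$ equals $y$, and let $g(Z(ih))$ be its conditional expectation given the path up to time $ih$. The preceding bound applies to $g$. Along each residue class of $i$ modulo $p+1$, the terms $f_i-g(Z(ih))$ are bounded martingale differences, to which Azuma's inequality applies. A union bound over classes and strings completes the proof.
\end{proof}

\begin{remark}
  For any initial state, the law of $(Y_0,Z(h))$ is absolutely continuous with respect to its stationary counterpart. Our almost sure statements therefore remain true when the process generating the data starts out of equilibrium.
\end{remark}

\section{Bayesian filtering with an unknown potential}
\label{sec:ident}

We now show that the scale $\sigma$ is the only thing that binary data fail to reveal.

\subsection{Binary measurements}

\begin{lemma}[\textit{Equality in law}]
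  \label{lem:law}
  If two shapes in $\Theta$ give the same law to $(Y_0,Y_j,Y_{j+k})$ for all $j,k\ge1$, then they are equal.
\end{lemma}

\begin{proof}
  For $\lambda>0$ put $u_\lambda=\lambda(\lambda+A)^{-1}\chi$. Then $u_\lambda=f_\lambda(P)\chi$, where $f_\lambda(y)=\lambda/(\lambda-h^{-1}\log y)$ is continuous on $[0,1]$ and does not depend on the shape. By reversibility,
  \begin{align*}
    \ip{1-\chi}{P^k\chi}&=\Pr_\theta(Y_0=0,\,Y_k=1),\\
    \ip{P^j\chi}{(1-\chi)P^k\chi}&=\Pr_\theta(Y_0=1,\,Y_j=0,\,Y_{j+k}=1).
  \end{align*}
  Approximating $f_\lambda$ uniformly by polynomials, we see that the laws of triples determine $J_\lambda=\lambda\int_{I_-}u_\lambda\rho$ and $\int_{I_-}u_\lambda u_{\lambda'}\rho$.

  The functional $f\mapsto\int_{I_-}(u_\lambda'f'+\lambda u_\lambda f)\rho$ vanishes when $f(0)=0$, by the weak equation for $u_\lambda$, and it equals $J_\lambda$ at $f=1$. Hence $u_\lambda=J_\lambda G_-^{-\lambda}$ on $I_-$. The weak equation then gives $1-u_\lambda=J_\lambda G_+^{-\lambda}$ on $I_+$. From continuity at $0$ and \eqref{eq:resolvent},
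  \begin{align*}
    m_-(-\lambda)+m_+(-\lambda)&=1/J_\lambda,\\
    m_-(-\lambda)-m_-(-\lambda')&=\frac{\lambda'-\lambda}{J_\lambda J_{\lambda'}}\int_{I_-}u_\lambda u_{\lambda'}\rho.
  \end{align*}
  Letting $\lambda'\to\infty$ determines $m_-$, and then $m_+$, on the negative axis. By analyticity they are determined everywhere.

  The two shapes thus have the same response. Lemma~\ref{lem:response} gives $\rho(0)=\tilde\rho(0)$ and $b=\tilde b$ on $I_+\cap\tilde I_+$, so that $\rho=\tilde\rho$ there. Both densities are positive and have mass $\Pr(Y_0=1)$ to the right of $0$, which forces $\ell_+=\tilde\ell_+$. The same argument applies on the left.
\end{proof}

Pairs would not suffice. If $\rho$ is asymmetric with median $0$, then its mirror image is a different shape with the same law for every pair $(Y_0,Y_j)$.

Let $\pi$ be a prior probability for $(\theta,\sigma)$, with conditional law $\pi(d\sigma\mid\theta)$ along $\mathcal{E}(\theta)$. Let $\Pi_N\propto L_N\,\pi$ be the exact posterior. For bounded measurable $f$, write
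\[
  \bar f(\theta)=\int f(\theta,\sigma)\,\pi(d\sigma\mid\theta).
\]

\begin{theorem}[\textit{The singular set is a curve}]
  \label{th:limit}
  The convergence
  \begin{equation}
    \label{eq:limit}
    \int f\,d\Pi_N\longrightarrow\bar f(\theta_0)\qquad\Pr_{\theta_0}\text{-almost surely}
  \end{equation}
  holds in each of the following cases.
  \begin{enumerate}
  \item The prior on $\Theta\times(0,\infty)$ is arbitrary, and $\theta_0$ lies outside a set of prior probability zero.
  \item The prior of $\theta$ is carried by $\Theta_{\R}$, and $\theta_0$ is any point of its support at which $\bar f$ is continuous.
  \end{enumerate}
\end{theorem}

Given Lemma~\ref{lem:law}, the proof follows the arguments of Doob and Schwartz, see \cite{GV}. The comparison with the fully observed likelihood is in the spirit of \cite{DOR}.

\begin{proof}
  The likelihood does not involve $\sigma$, so $\int f\,d\Pi_N=\int\bar f\,d\Pi_N$.

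  (1) By the ergodic theorem, the infinite data sequence determines every $\varphi_\theta^p$. The Borel map $\theta\mapsto(\varphi_\theta^p)_p$ is injective by Lemma~\ref{lem:law}, and so has a Borel inverse on its range. Under the joint law of parameter and data, $\theta$ is therefore almost surely a measurable function of the data. Martingale convergence gives \eqref{eq:limit}.

  (2) Put $H(\theta)=\frac h4\int(b-b_0)^2\rho_0$. By Girsanov's theorem, the relative entropy of the path laws over $[0,ph]$ is $\KL(\rho_0,\rho)+pH(\theta)$. By dominated convergence it tends to $0$ as $\theta\to\theta_0$ in $\Theta_{\R}$. This holds at every base point, so $\theta\mapsto\varphi_\theta^p$ is continuous.

  Let $U$ be an open neighborhood of $\theta_0$. The distance $\|\varphi_\theta^p-\varphi_{\theta_0}^p\|_1$ is nondecreasing in $p$. By Lemma~\ref{lem:law} and compactness, there are $p$ and $x>0$ such that it is at least $2x$ outside $U$. Lemma~\ref{lem:conc} shows that $B_N=\{\|\hat\varphi^p-\varphi_{\theta_0}^p\|_1\le x\}$ almost surely occurs for all large $N$, and that
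  \begin{equation}
    \label{eq:test}
    \Expect_{\theta_0}\Big[\one_{B_N}\int_{U^c}\frac{L_N(\theta)}{L_N(\theta_0)}\,d\pi\Big]\le\sup_{\theta\notin U}\Pr_\theta(B_N)
  \end{equation}
  is exponentially small. By Borel--Cantelli, the integral over $U^c$ almost surely decays exponentially.

  Let $\Lambda_N$ be the likelihood ratio of $\theta$ to $\theta_0$ for the whole path over $[0,Nh]$. Girsanov's formula, the ergodic theorem and the strong law for martingales give $N^{-1}\log\Lambda_N\to-H(\theta)$. The variable $\Lambda_NL_N(\theta_0)/L_N(\theta)$ has mean one under $\Pr_{\theta_0}$, and so is eventually at most $N^2$. Therefore
  \[
    \liminf_NN^{-1}\log\big(L_N(\theta)/L_N(\theta_0)\big)\ge-H(\theta)\quad\text{almost surely.}
  \]
  Each set $\{H<\epsilon\}$ has positive prior mass. By Fubini's theorem and Fatou's lemma, $e^{\epsilon N}\int L_N(\theta)/L_N(\theta_0)\,d\pi\to\infty$ for every $\epsilon>0$. Hence $\Pi_N(\theta\notin U)\to0$, and \eqref{eq:limit} follows.
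\end{proof}

\subsection{Removing the singularity}

One further length fixes the scale. The first case below extends the trinary filter of \cite[Theorem~4.6]{BEM} to general potentials. The second needs no additional measurement.

\begin{corollary}[\textit{Full identifiability}]
  \label{cor:full}
  Suppose that the data also record exceedance of a second known interior threshold $c_2>c$, or that a finite end point $x_*$ of the prevalence range is known. Then the law of the data determines $\sigma$, $E'$ and the range. For any prior and almost every true parameter, the posterior mean of a bounded measurable $f$ converges almost surely to $f(\theta_0,\sigma_0)$.
\end{corollary}

\begin{proof}
  The shape is determined by Lemma~\ref{lem:law}. In the first case, $\Pr(X\ge c_2)$ is the mass of $\rho$ to the right of $\sqrt2(c_2-c)/\sigma$, which determines $\sigma$. In the second, $\sigma=\sqrt2|x_*-c|/\ell_\pm$. The martingale argument in Theorem~\ref{th:limit}(1) now applies to the pair $(\theta,\sigma)$.
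\end{proof}

\section{Rate of convergence}
\label{sec:rate}

Throughout this section the shapes belong to $\Theta_s$, and $\ell=\ell_-+\ell_+$. One sampling step damps the $n$th eigenmode by a factor $e^{-h\lambda_n}$ with $\lambda_n\asymp n^2$. We can thus hope to see about $\sqrt{\log N}$ modes, and the task is to show that all of them survive the binary filter. After some preliminaries in \S\ref{subsec:modes}, we prove this in \S\ref{subsec:obs}. We convert it into a stability estimate in \S\ref{subsec:stab}, and derive the upper and lower statistical bounds in \S\S\ref{subsec:post}--\ref{subsec:sharp}.

\subsection{Eigenmodes}
\label{subsec:modes}

Let $\lambda_n=k_n^2$, $0=k_0<k_1<\cdots$, be the eigenvalues of $A$. Let $e_n$ be orthonormal eigenfunctions, positive at $-\ell_-$, so that $e_0=1$. Let $S_K$ be the projection on the modes $n\le K$. Put $F_n=\rho(0)e_n'(0)$ and $\chi_{mn}=\ip{\chi e_m}{e_n}$. Green's formula on $I_+$ gives
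\begin{equation}
  \label{eq:wronski}
  (\lambda_m-\lambda_n)\chi_{mn}=e_n(0)F_m-F_ne_m(0).
\end{equation}

\begin{lemma}[\textit{Spectral estimates}]
  \label{lem:spec}
  The following hold uniformly on $\Theta_s$.
  \begin{enumerate}
  \item $\kappa\le k_{n+1}-k_n\le C$, and $k_n=n\pi/\ell+O(1/n)$.
  \item For $n\ge1$ we have $e_n=r_n\cos\omega_n$ and $e_n'=-k_nr_n\sin\omega_n$, where $\kappa\le r_n\le C$ on $I$ and $\omega_n(0)=n\pi\ell_-/\ell+O(1/n)$.
  \item The numbers $\lambda_n$, $e_n(0)$, $F_n$ and $\chi_{mn}$ are continuous in $\theta$. For all $p$ and $y$,
  \begin{equation}
    \label{eq:lip}
    \varphi_\theta^p(y)\ge\kappa^{p+1},\qquad
    |\log\varphi_\theta^p(y)-\log\varphi_{\tilde\theta}^p(y)|\le C(p+1)\,d(\theta,\tilde\theta).
  \end{equation}
  \end{enumerate}
\end{lemma}

\begin{proof}
  The Pr\"ufer substitution in (2) turns $e''+be'+k^2e=0$ into
  \[
    \omega'=k-\tfrac12b\sin2\omega,\qquad(\log r)'=-b\sin^2\omega,\qquad\omega(-\ell_-)=0.
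  \]
  The eigenvalue condition is $\omega(\ell_+)=n\pi$. From $(\partial_k\omega)'=1-b\cos(2\omega)\,\partial_k\omega$ we get $\kappa\le\partial_k\omega(\ell_+)\le C$, which bounds the gaps. As $b$ is Lipschitz, integration by parts gives $\int b\sin2\omega=O(1/k)$ on subintervals, so $\omega(x)=k(x+\ell_-)+O(1/k)$. The amplitude $r_n$ varies by a bounded factor, and $\int r_n^2\rho=\|e_n\|^2+\lambda_n^{-1}\|e_n'\|^2=2$. This proves (1) and (2).

  Map $I$ onto $[-1,1]$, linearly on each side of $0$. The rescaled drifts of two shapes differ by at most $Cd(\theta,\tilde\theta)$ in $L^1$, and the rescaled log-densities by at most $Cd(\theta,\tilde\theta)$ uniformly. By Gr\"onwall's inequality and the bound on $\partial_k\omega$, the quantities $k_n$, $\omega_n$ and $r_n$ differ by at most $C(n+1)d(\theta,\tilde\theta)$. This gives the continuity. It also shows that $\sum_ne^{-h\lambda_n}e_n(x)e_n(x')$, the kernel of $P$ with respect to $\rho$, is uniformly Lipschitz in $\theta$ in the rescaled variables. The kernel is continuous and strictly positive, hence at least $\kappa$ by compactness. Now \eqref{eq:lip} follows, since $\varphi_\theta^p(y)$ is the integral of $p$ kernels and $p+1$ densities over a set independent of $\theta$.
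\end{proof}

Fix $\eta>0$ such that $\pi\ell_-/\ell\in[4\eta,\pi-4\eta]$ on $\Theta_s$. Then
\begin{equation}
  \label{eq:rotate}
  \omega_{n+1}(0)-\omega_n(0)\in[3\eta,\pi-3\eta]\quad\text{for } n\ge C.
\end{equation}
Two consecutive such angles cannot both be close to $\pi\mathbf{Z}$. In particular, there is an index $n_*$ with
\begin{equation}
  \label{eq:nstar}
  1\le n_*\le C,\qquad|F_{n_*}|\ge\kappa.
\end{equation}

\subsection{Observability}
\label{subsec:obs}

The idea is to halve the frequency of a function repeatedly. A few applications of $P$ confine it to a narrow band of modes. Multiplication by $\chi$ then transfers a definite part of that band to lower modes. We begin with the second of these facts.

\begin{lemma}[\textit{Leakage from a narrow band}]
  \label{lem:band}
  There is $\epsilon_0\in(0,1/10)$ with the following property. For each $C_1$ there is $C'$, uniform over $\Theta_s$, such that if $K\ge C'$, if $B\subset(K/3,C_1K]$ is a set of at most $\epsilon_0K$ integers, and if $u=\sum_{m\in B}u_me_m$ is real, then
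  \[
    \|S_{K/2}\chi u\|\ge K^{-C'K}\max_m|u_m|.
  \]
\end{lemma}

\begin{proof}
  Assume $u\ne0$ and define the polynomials
  \[
    Q(k)=\prod_{m\in B}(\lambda_m-k^2),\qquad
    H(k)=Q(k)\sum_{m\in B}u_m\frac{e_m'(0)+\mathrm{i}ke_m(0)}{\lambda_m-k^2},
  \]
  both of degree at most $2\epsilon_0K$. By \eqref{eq:wronski}, for $1\le n\le K/3$,
  \begin{equation}
    \label{eq:realpart}
    \ip{\chi u}{e_n}=\frac{\rho(0)r_n(0)}{Q(k_n)}\operatorname{Re}\big(H(k_n)e^{-\mathrm{i}\omega_n(0)}\big).
  \end{equation}
  For $m\in B$ and $K$ large,
  \begin{equation}
    \label{eq:Hm}
    |H(k_m)|=|u_m|\,k_mr_m(0)\prod_{m'\in B\setminus\{m\}}|\lambda_{m'}-\lambda_m|\ge|u_m|.
  \end{equation}

  Let $\kappa_0$ be the lower bound on the gaps in Lemma~\ref{lem:spec}(1). Consider the intervals $[k_n,k_{n+1}]$ with $K/8\le n\le K/4$. There are at least $K/9$ of them. Discard those within distance $\kappa_0$ of a complex zero of $H$, which removes at most four per zero. Each zero contributes at most $\pi$ to the total variation of $\arg H$ over the remaining intervals. So this variation exceeds $\eta$ on at most $2\pi\epsilon_0K/\eta$ of them, and we discard these too. If we choose $\epsilon_0$ with $(8+2\pi/\eta)\epsilon_0<1/9$, some interval $[k_n,k_{n+1}]$ is left.

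  By \eqref{eq:rotate}, the arguments of $H(k_j)e^{-\mathrm{i}\omega_j(0)}$ for $j=n,n+1$ differ by an angle in $[2\eta,\pi-2\eta]$. For one of these $j$, the real part therefore has modulus at least $|H(k_j)|\sin\eta$. All zeros of $H$ are at distance at least $\kappa_0$ from $k_j$. Factoring $H$, we obtain
  \[
    |H(k_m)|\le\big(1+|k_m-k_j|/\kappa_0\big)^{2\epsilon_0K}|H(k_j)|.
  \]
  Finally, $k_m\le CC_1K$ for $m\in B$, and so $|Q(k_j)|\le(CC_1K)^{2\epsilon_0K}$. Insert these bounds and \eqref{eq:Hm} into \eqref{eq:realpart}.
\end{proof}

A \emph{word} is a finite product of factors $P$ and $\chi$. Its length is the number of factors.

\begin{proposition}[\textit{Observability}]
  \label{prop:obs}
  For every real $K\ge1$ and every real $v\in L^2(I,\rho)$,
  \begin{equation}
    \label{eq:obs}
    \|S_Kv\|\le e^{-K^2}\|v\|+e^{CK^2}\max_w|\ip{wv}{1}|,
  \end{equation}
  where the maximum is over words of length at most $C\log(2K)$.
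\end{proposition}

\begin{proof}
  Call $v\ne0$ \emph{$K$-visible} if $\|S_Kv\|\ge e^{-K^2}\|v\|$. It suffices to find, for such $v$, a word of the stated length with $|\ip{wv}{1}|\ge e^{-CK^2}\|v\|$.

  \paragraph{Step 1} We show that for $K$ larger than a constant $K_0$, there is a word $w$ of length at most $C$ such that $wv$ is $K/2$-visible and $\|wv\|\ge e^{-CK^2}\|v\|$.

  Let $\|v\|=1$ and $v_m=\ip{v}{e_m}$. For $j\ge1$ put
  \[
    M_j=\max_m|v_m|e^{-jh\lambda_m},
  \]
  and let $n_j$ be the least maximizing index. The sequence $n_j$ is nonincreasing. Visibility gives $M_j\ge e^{-CjK^2}$. Since $M_1\le e^{-h\lambda_{n_1}}$, we get $n_1\le C_2K$ for a constant $C_2$. The sum of $n_{j-1}-n_{j+1}$ over $j\ge2$ is then at most $2C_2K$. Hence some $j$ with $2\le j\le3+6C_2/\epsilon_0$ satisfies
  \[
    n_{j-1}-n_{j+1}\le\epsilon_0K/3.
  \]
  Put $u=P^jv$. Its coefficients obey $|u_m|\le M_j$, with equality at $m=n_j$. Furthermore,
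  \begin{align*}
    |u_m|&\le M_{j-1}e^{-h\lambda_m}\le M_je^{-h(\lambda_m-\lambda_{n_{j-1}})}&&\text{for } m\ge n_{j-1},\\
    |u_m|&\le M_{j+1}e^{h\lambda_m}\le M_je^{-h(\lambda_{n_{j+1}}-\lambda_m)}&&\text{for } m\le n_{j+1}.
  \end{align*}
  As $|\lambda_m-\lambda_n|\ge\kappa(m-n)^2$, it follows that
  \[
    |u_m|\le M_j\exp\big(-\kappa\dist(m,[n_{j+1},n_{j-1}])^2\big).
  \]
  Let $B$ be the set of indices for which this distance is at most $\epsilon_0K/4$. For large $K$ we have $|B|\le\epsilon_0K$ and $\|u\|\le KM_j$, and the part of $u$ outside $B$ has norm at most $e^{-\kappa K^2}M_j$.

  If $n_j\le K/2$, take $w=P^j$, so that $\|S_{K/2}wv\|\ge M_j$. Otherwise $B\subset(K/3,(C_2+1)K]$. We then take $w=\chi P^j$, and Lemma~\ref{lem:band} gives
  \[
    \|S_{K/2}wv\|\ge\big(K^{-CK}-e^{-\kappa K^2}\big)M_j.
  \]
  In both cases $\|wv\|\le KM_j$. Since $K\log K=o(K^2)$ and $j\le C$, the claim follows.

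  \paragraph{Step 2} We show that the closed span $\mathcal{V}$ of all vectors $w1$ is $L^2(I,\rho)$. This space is invariant under $P$, whose eigenvalues are simple, so it is spanned by a subset of the $e_n$. It is also invariant under $\chi$. Thus $e_n\in\mathcal{V}$ and $\chi_{mn}\ne0$ imply $e_m\in\mathcal{V}$. By \eqref{eq:wronski} with $n=0$, it contains every $e_m$ with $F_m\ne0$, including $e_{n_*}$. If $F_m=0$, then $e_m(0)\ne0$, and \eqref{eq:wronski} gives $\chi_{mn_*}\ne0$. So $\mathcal{V}$ contains all modes.

  \paragraph{Step 3} We claim that every $K_0$-visible unit vector $v$ admits a word of length at most $C$ with $|\ip{wv}{1}|\ge\kappa$. If not, there are shapes $\theta_i$ and $K_0$-visible unit vectors $v^{(i)}$ such that $|\ip{wv^{(i)}}{1}|\le1/i$ for all words of length at most $i$. Identify all the spaces with $\ell^2$ through their eigenbases. Along a subsequence, $\theta_i\to\theta$ and $v^{(i)}\to v$ weakly, where $v\ne0$ by visibility. By Lemma~\ref{lem:spec}(3), the operators $P$ converge strongly and the operators $\chi$ converge weakly. The latter and their limit are orthogonal projections, so they too converge strongly. Hence $\ip{v}{w^*1}=0$ for every word of the limit shape, contradicting Step~2.

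  To finish, apply Step~1 at the levels $K,K/2,K/4,\ldots$ until the level is at most $K_0$. The resulting vector is $K_0$-visible, and Step~3 applies. The total length is at most $C\log(2K)$, and the total loss is at most $C\exp(CK^2\sum_{i\ge0}4^{-i})$.
\end{proof}

We shall use this in dual form. For $\Psi:\{0,1\}^{p+1}\to\R$ put
\[
  T\Psi(x)=\Expect_\theta[\Psi(Y_0,\ldots,Y_p)\mid Z(0)=x].
\]

\begin{corollary}[\textit{Modes from short blocks}]
  \label{cor:reach}
  For $K\ge1$ there are $p\le C\log(2K)$ and functions $\Psi_n$, $n\le K$, such that $\|\Psi_n\|_\infty\le e^{CK^2}$ and $\|T\Psi_n-e_n\|\le e^{-K^2}$.
\end{corollary}

\begin{proof}
  If $w$ has length at most $p$, then $w^*1=T\Psi$ with $\Psi$ a product of some of the coordinates. Consider the closed convex set of all $T\Psi+f$ with $\|\Psi\|_\infty\le e^{CK^2}$ and $\|f\|\le e^{-K^2}$. By \eqref{eq:obs}, its support function at any $v$ is at least $\|S_Kv\|\ge\ip{v}{e_n}$. So the set contains $e_n$.
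\end{proof}

\subsection{Stability}
\label{subsec:stab}

The next theorem is a quantitative counterpart of Lemma~\ref{lem:law}. Two devices in its proof are borrowed. Computing inner products of hidden states from observations is the principle of the boundary control method \cite{Belishev}. Showing that a Wronskian has too many zeros for its growth is the method of \cite{HL,GS}.

\begin{theorem}[\textit{Stability}]
  \label{th:stab}
  There is $C_0=C_0(s,R,h)\ge1$ such that, for all $\theta,\tilde\theta\in\Theta_s$, $K\ge2$ and $p\ge C_0\log K$,
  \[
    \|\varphi_\theta^p-\varphi_{\tilde\theta}^p\|_1\le e^{-C_0K^2}\quad\Longrightarrow\quad d(\theta,\tilde\theta)\le C_0K^{-s}.
  \]
\end{theorem}

\begin{proof}
  We may assume that $K$ is large and that $\ell\ge\tilde\ell$. Write $\approx$ for equality up to an error of at most $K^Ce^{-3K^2/4}$.

  \paragraph{Step 1} We match the low modes. Extend the stationary process to negative times. By reversibility and the Markov property,
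  \begin{equation}
    \label{eq:gram}
    \ip{T\Psi}{T\Psi'}=\Expect_\theta\big[\Psi(Y_0,Y_{-1},\ldots)\,\Psi'(Y_0,Y_1,\ldots)\big].
  \end{equation}
  Take $\Psi_n$ from Corollary~\ref{cor:reach} for the shape $\theta$, with $\Psi_0=1$. Put $g_n=T\Psi_n$ and $\tilde g_n=\tilde T\Psi_n$, and let $y_n=e^{-h\lambda_n}$. Applying $\chi$ to $T\Psi$ multiplies $\Psi$ by its first coordinate, and applying $P$ shifts the arguments of $\Psi$. By \eqref{eq:gram}, each of
  \[
    \|g_n\|^2,\qquad\ip{\chi g_m}{g_n},\qquad\|(P-y_n)g_n\|^2
  \]
  is the expectation of a function of at most $C\log K$ consecutive bits, bounded by $e^{CK^2}$. The same functions give the corresponding quantities for $\tilde g_n$ and $\tilde P$. For $C_0$ large, the two sets of numbers differ by at most $e^{-2K^2}$. In particular,
  \[
    \|\tilde g_n\|=1+O(e^{-K^2}),\qquad\|(\tilde P-y_n)\tilde g_n\|\le2e^{-K^2},
  \]
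  with norms taken in $L^2(\tilde I,\tilde\rho)$.

  Let $M=\lfloor\kappa K\rfloor\le K$, with $\kappa$ so small that $y_M\ge e^{-K^2/4}$. For $n\le M$, some eigenvalue of $\tilde P$ lies within $3e^{-K^2}$ of $y_n$. By Lemma~\ref{lem:spec}(1), all the others are at distance at least $\kappa y_n$. Hence $\tilde g_n$ is within $Ce^{-3K^2/4}$ of a corresponding unit eigenfunction. For the rest of the proof we denote this eigenpair of $\tilde A$ by $(\tilde\lambda_n,\tilde e_n)$, regardless of its index and sign. Then $\tilde e_0=1$ and
  \begin{equation}
    \label{eq:match}
    \tilde\lambda_n\approx\lambda_n,\qquad\tilde\chi_{mn}\approx\chi_{mn},\qquad m,n\le M.
  \end{equation}

  \paragraph{Step 2} We construct an entire function which nearly has double zeros at the $\lambda_n$. Using \eqref{eq:match} and \eqref{eq:wronski} for the pair $(n,0)$, we get $\tilde F_n\approx F_n$. The pair $(n,n_*)$ and \eqref{eq:nstar} then give
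  \begin{equation}
    \label{eq:shear}
    \tilde e_n(0)-\tau\tilde F_n\approx e_n(0),\qquad\text{where }\tau=\frac{\tilde e_{n_*}(0)-e_{n_*}(0)}{F_{n_*}},\quad|\tau|\le C.
  \end{equation}
  Let $\psi_z$ solve $\psi''+b\psi'+z\psi=0$ with $\psi(\ell_+)=1$ and $\psi'(\ell_+)=0$. Put
  \[
    V(z)=(V_1,V_2)=\big(\psi_z(0),\rho(0)\psi_z'(0)\big).
  \]
  This function is entire, and Gr\"onwall's inequality gives the usual bound
  \begin{equation}
    \label{eq:type}
    |V(k^2)|\le C(1+|k|)e^{\ell_+|\operatorname{Im}k|}.
  \end{equation}
  By Cauchy's estimates, its first two derivatives are $O(K^C)$ on $[0,\lambda_M+1]$. We have $G_+^z=-\psi_z/V_2$, and so $m_+=-V_1/V_2$. With a dot denoting $\partial_z$, Green's formula gives $\det[V,\dot V]=\int_{I_+}\psi_z^2\rho$. Put $a_n=e_n(\ell_+)$, so that $\kappa\le|a_n|\le C$. Then
  \[
    (e_n(0),F_n)=a_nV(\lambda_n),\qquad\chi_{nn}=a_n^2\det[V,\dot V](\lambda_n).
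  \]
  Define $U=(\tilde V_1-\tau\tilde V_2,\tilde V_2)$, which satisfies $\det[U,\dot U]=\det[\tilde V,\dot{\tilde V}]$, and set
  \begin{equation}
    \label{eq:W}
    \mathcal{W}=\det[V,U]=V_2\tilde V_2\,(\tilde m_+-m_++\tau).
  \end{equation}
  By \eqref{eq:match} and \eqref{eq:shear}, $\tilde a_nU(\lambda_n)\approx a_nV(\lambda_n)$. It follows that $\mathcal{W}(\lambda_n)\approx0$, and that at $z=\lambda_n$,
  \[
    a_n\tilde a_n\dot{\mathcal{W}}=\det[a_n\dot V,\tilde a_nU]+\det[a_nV,\tilde a_n\dot U]\approx-\chi_{nn}+\tilde\chi_{nn}\approx0.
  \]

  \paragraph{Step 3} We deduce that $\mathcal{W}$ is small on a disc. Put $\Lambda=(\pi(M+1)/\ell)^2$, which exceeds $\lambda_M$. Consider the Hermite polynomial which interpolates $\mathcal{W}$ and $\dot{\mathcal{W}}$ at $\lambda_1,\ldots,\lambda_M$. The nodes are $\kappa$-separated, so on $|z|\le\Lambda$ it is bounded by $K^{CK}e^{-3K^2/4}\le e^{-K^2/2}$. Subtracting it from $\mathcal{W}$ leaves a function $\mathcal{W}_0$ with double zeros at the nodes.

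  On the circle $z=\Lambda e^{\mathrm{i}t}$, \eqref{eq:type} gives
  \[
    \log|\mathcal{W}_0|\le(\ell_++\tilde\ell_+)\sqrt\Lambda\,|\sin(t/2)|+C\log K.
  \]
  Since $\ell_++\tilde\ell_+\le2\ell-2/R$ and $\ell\le2R$, the mean of the right side is at most $(4-2R^{-2})M+C\log K$. For $|z|\le\epsilon\Lambda$, the Blaschke factor of the node $\lambda_n$ has modulus at most $\epsilon+\lambda_n/\Lambda$. The Poisson--Jensen formula therefore gives
  \[
    \log|\mathcal{W}_0(z)|\le\frac{1+\epsilon}{1-\epsilon}\big((4-2R^{-2})M+C\log K\big)+2\sum_{n=1}^M\log(\epsilon+\lambda_n/\Lambda).
  \]
  By Lemma~\ref{lem:spec}(1), the last term is $2M\int_0^1\log(\epsilon+x^2)\,dx+o(M)$, uniformly on $\Theta_s$. The integral tends to $-2$ as $\epsilon\to0$. Fixing $\epsilon$ small, we conclude that $|\mathcal{W}(z)|\le e^{-\kappa K}$ for $|z|\le\epsilon\Lambda$.

  Let $(\nu_j,f_j)$ be the normalized Neumann eigenpairs on $I_+$. As in Lemma~\ref{lem:spec}, $|f_j|\le C$ and $\nu_j\ge\kappa j^2$. We have $G_+^z=\sum_jf_j(0)f_j/(\nu_j-z)$. For $\zeta=1+\mathrm{i}\xi$ and $\nu\ge0$ we have $|\nu+\zeta^2|\ge1$, and hence $1+\nu\le3|\zeta|^2|\nu+\zeta^2|$. Evaluating the series at $0$ and at $\ell_+$, we get
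  \[
    |m_+(-\zeta^2)|+|V_2(-\zeta^2)|^{-1}\le C|\zeta|^2,
  \]
  and likewise for $\tilde\theta$. The distribution $D=e^{-t}(\tilde\resp-\resp+\tau\delta')$ has Fourier transform $\hat D(\xi)=\zeta\,(\tilde m_+-m_++\tau)(-\zeta^2)$. By \eqref{eq:W}, for some $\Omega=\kappa K$,
  \begin{equation}
    \label{eq:lowpass}
    |\hat D(\xi)|\le C|\zeta|^3\ \text{ for all }\xi,\qquad|\hat D(\xi)|\le e^{-\kappa K}\ \text{ for }|\xi|\le\Omega.
  \end{equation}

  \paragraph{Step 4} We pass to the time domain. Let $L=\min(\ell_+,\tilde\ell_+)$. By Lemma~\ref{lem:response}, $D$ agrees on $t<2L$ with $D_0=\tau\delta'+\tau_0\delta+g\one_{t>0}$, where
  \[
    \tau_0=\tau+\frac1{\tilde\rho(0)}-\frac1{\rho(0)},\qquad
    g=2e^{-t}\Big(\frac{\tilde q}{\tilde\rho(0)}-\frac q{\rho(0)}\Big)\ \text{ on }[0,2L).
  \]
  Here $g$ is extended to $\R$ with support in $[-1,2L+1]$ and $\|g\|_{W^{s,\infty}}\le C$.

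  Put $\Delta=K^{-s/(s+1)}$ and let $0\le t_0\le2L-2\Delta$. For a fixed Schwartz function $f$ with $\hat f$ supported in $[-1,1]$, write $f_{t_0}(t)=\Omega f(\Omega(t-t_0))$. By \eqref{eq:lowpass}, $D(f_{t_0})$ is exponentially small in $K$. The difference $D-D_0$ is bounded in $H^{-4}(\R)$ and supported in $[2L,\infty)$. Since $\Omega\Delta\ge\kappa K^{1/(s+1)}$, the function $f_{t_0}$, smoothly cut off to $t\ge2L-\Delta$, has $H^4$ norm smaller than any power of $1/K$. Therefore
  \begin{equation}
    \label{eq:tested}
    D_0(f_{t_0})=O(K^{-s}),\quad\text{uniformly in } t_0.
  \end{equation}
  For $t_0=0$, Taylor's formula turns this into
  \[
    -\tau\Omega^2f'(0)+\tau_0\Omega f(0)+\sum_{j<s}\frac{g^{(j)}(0)}{j!\,\Omega^j}\int_0^\infty t^jf(t)\,dt=O(K^{-s}).
  \]
  The $s+2$ functionals of $f$ appearing here are linearly independent on the admissible $f$, because their Fourier transforms on $(0,1)$ are nonzero multiples of distinct powers of $\xi$. Choosing a fixed dual family of functions $f$, we obtain
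  \[
    \tau=O(K^{-s-2}),\qquad\tau_0=O(K^{-s-1}),\qquad g^{(j)}(0)=O(K^{j-s})\quad(j<s).
  \]
  In particular, $|g(t)|\le CK^{-s}(1+\Omega|t|)^s$ for all $t$.

  Now choose $f$ with $\hat f=1$ near $0$. Its moments of positive order vanish, so $\int_\R gf_{t_0}=g(t_0)+O(K^{-s})$. The part of this integral over $t<0$ is $O(K^{-s})$, since $|t|\le|t-t_0|$ there. The two singular terms of $D_0(f_{t_0})$ are also $O(K^{-s})$. Thus \eqref{eq:tested} gives $g(t_0)=O(K^{-s})$. Altogether,
  \[
    |\rho(0)-\tilde\rho(0)|+\sup_{[0,2L-2\Delta]}|q-\tilde q|\le CK^{-s}.
  \]

  \paragraph{Step 5} By \eqref{eq:layer}, $|b-\tilde b|\le CK^{-s}$ on $[0,L-\Delta]$. On $[L-2\Delta,L]$, the difference $b-\tilde b$ is within $C\Delta^s$ of a polynomial of degree less than $s$. That polynomial is $O(\Delta^s)$ on the left half of this interval, and hence on all of it. Consequently,
  \[
    \int_0^L|b-\tilde b|\le C(K^{-s}+\Delta^{s+1})\le CK^{-s},
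  \]
  and so $|\rho-\tilde\rho|\le CK^{-s}$ on $[0,L]$. The two densities are at least $\kappa$, and their masses to the right of $0$ differ by at most $e^{-C_0K^2}$. Hence $|\ell_+-\tilde\ell_+|\le CK^{-s}$, and the part of $\int|b-\tilde b|$ beyond $L$ obeys the same bound. Reflecting both shapes, which exchanges the two values of each bit, gives the same estimates on the left.
\end{proof}

\subsection{Posterior contraction}
\label{subsec:post}

We can now state the rate at which the posterior approaches the curve $\mathcal{E}(\theta_0)$.

\begin{theorem}[\textit{Rate of convergence}]
  \label{th:rate}
  Let the prior of $\theta$ be carried by $\Theta_s$, and let $\theta_0\in\Theta_s$. Assume that for some $a>0$ and all small $x>0$,
  \begin{equation}
    \label{eq:mass}
    \pi\big(d(\theta,\theta_0)\le x\big)\ge\exp(-x^{-a}).
  \end{equation}
  Then, for a constant $C_a$ depending only on $s,R,h$ and $a$,
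  \[
    \Pi_N\big(d(\theta,\theta_0)>C_a(\log N)^{-s/2}\big)\longrightarrow0\qquad\Pr_{\theta_0}\text{-almost surely.}
  \]
  The same holds for the pseudo-posterior proportional to $\mathcal{L}_N^p\,\pi$, provided that $p\ge C_0\log\log N$ and $p=o(\log N)$. For both posteriors, \eqref{eq:limit} holds whenever $\bar f$ is continuous at $\theta_0$.
\end{theorem}

A single prior can satisfy \eqref{eq:mass} at every $\theta_0$. Indeed, $\Theta_s$ has a $2^{-j}$-net with at most $\exp(C2^{j/s})$ points. The mixture of the uniform laws on these nets, with weights $2^{-j}$, works for any $a>1/s$.

\begin{proof}
  Let $p$ be as stated, so that $C^p=N^{o(1)}$. Put $\epsilon=1/(4+4a)<1/4$ and $K=(\epsilon\log N/C_0)^{1/2}$, and let $U=\{d(\theta,\theta_0)\le C_0K^{-s}\}$. By Theorem~\ref{th:stab},
  \[
    \|\varphi_\theta^p-\varphi_{\theta_0}^p\|_1>N^{-\epsilon}\quad\text{for }\theta\notin U.
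  \]
  By Lemma~\ref{lem:conc}, the event $B_N=\{\|\hat\varphi^p-\varphi_{\theta_0}^p\|_1\le N^{-1/3}\}$ almost surely occurs for all large $N$, and the right side of \eqref{eq:test} is at most $\exp(-N^{1-2\epsilon-o(1)})$.

  The ball of radius $N^{-4\epsilon}$ about $\theta_0$ has prior mass at least $\exp(-N^{1-4\epsilon})$. On this ball, \eqref{eq:lip} gives $L_N(\theta)/L_N(\theta_0)\ge\exp(-CN^{1-4\epsilon})$ for all data. Hence $\Expect_{\theta_0}[\one_{B_N}\Pi_N(U^c)]$ is summable in $N$, which proves the first claim.

  For the pseudo-likelihood we have
  \[
    \log\frac{\mathcal{L}_N^p(\theta)}{\mathcal{L}_N^p(\theta_0)}=(N-p+1)\big(\KL(\hat\varphi^p,\varphi_{\theta_0}^p)-\KL(\hat\varphi^p,\varphi_\theta^p)\big).
  \]
  On $B_N$ the first divergence is at most $\kappa^{-p-1}N^{-2/3}$, by the chi-square bound and \eqref{eq:lip}. For $\theta\notin U$ the second is at least $N^{-2\epsilon}/8$, by Pinsker's inequality. So the log-ratio is at most $-\kappa N^{1-2\epsilon}$ outside $U$. On the ball above it is at least $-C(p+1)N^{1-4\epsilon}$, by \eqref{eq:lip}. This proves the second claim. The last follows because neither likelihood involves $\sigma$.
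\end{proof}

If an end point of the prevalence range is known, then Corollary~\ref{cor:full} and \eqref{eq:Z} transfer this rate to $\sigma$, and to $E'$ in $L^1$.

\subsection{Limits of convergence}
\label{subsec:sharp}

Neither the rate nor the order of the block length can be improved.

\begin{theorem}[\textit{Sharpness}]
  \label{th:sharp}
  For all large $N$,
  \begin{equation}
    \label{eq:minimax}
    \kappa(\log N)^{-s/2}\le\inf_{\hat\theta}\sup_{\theta\in\Theta_s}\Expect_\theta d(\hat\theta,\theta)\le C(\log N)^{-s/2},
  \end{equation}
  where the infimum is over all estimators based on $Y_0,\ldots,Y_N$. Moreover, for every $p$ there are $\theta,\tilde\theta\in\Theta_s$ with $\varphi_\theta^p=\varphi_{\tilde\theta}^p$ and $d(\theta,\tilde\theta)\ge\kappa2^{-sp}$.
\end{theorem}

The last two shapes have the same pseudo-likelihood for all data. Thus $\mathcal{L}_N^p$ can resolve distances of order $(\log N)^{-s/2}$ throughout $\Theta_s$ only if $p\ge\frac12\log_2\log N-O(1)$. The proof uses the Borsuk--Ulam theorem, with the parametrization of step functions from Pinkus's proof of the Hobby--Rice theorem \cite{Pinkus}.

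\begin{proof}
  For the upper bound, take $p=\lceil C_0\log\log N\rceil$ and let $\hat\theta$ minimize $\|\hat\varphi^p-\varphi_\theta^p\|_1$ over $\Theta_s$. By Lemma~\ref{lem:conc}, its block law is within $2N^{-1/3}$ of the true one with probability at least $1-1/N$. Now apply Theorem~\ref{th:stab} and the boundedness of $d$.

  Next, we claim that any continuous map $\Gamma:\Theta_s\to\R^n$ takes the same value at two shapes at distance at least $\kappa n^{-s}$. For $\xi$ on the unit sphere of $\R^{n+1}$, cut $[0,1]$ into consecutive pieces of lengths $\xi_i^2$, and consider the step function with values $\sgn\xi_i$ on these pieces. Let $t_j(\xi)$ be its mean over the $j$th of $2n$ equal cells. Each $t_j$ is continuous and odd, and $|t_j|\le1$ with equality for at least $n$ cells. Fix a nonzero smooth bump $f$ supported in $(0,1)$, and put
  \[
    I=[-1,1],\qquad b_\xi(x)=\kappa n^{-s}\sum_{j=1}^{2n}t_j(\xi)f(2nx-j+1).
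  \]
  For small $\kappa$ these shapes lie in $\Theta_s$, and $\int|b_\xi-b_{-\xi}|$ is at least a constant times $n^{-s}$. By the Borsuk--Ulam theorem, $\Gamma$ agrees at some antipodal pair. This proves the claim. Taking $\Gamma(\theta)=\varphi_\theta^p$ gives the last assertion of the theorem.

  Now take $\Gamma(\theta)=(\lambda_n,e_n(0),F_n,\chi_{nn})_{n\le K}$. We obtain two shapes at distance at least $\kappa K^{-s}$ which, by \eqref{eq:wronski}, share all $\lambda_n$ and $\chi_{mn}$ with $m,n\le K$. With $\chi_1=\chi$ and $\chi_0=1-\chi$,
  \[
    \varphi_\theta^N(y)=\ip{1}{\chi_{y_0}P\chi_{y_1}\cdots P\chi_{y_N}1}.
  \]
  If each $P$ is replaced by $PS_K$, this expression becomes the same for the two shapes. By Lemma~\ref{lem:spec}, the kernel of $P-PS_K$ with respect to $\rho$ is bounded by $\epsilon=Ce^{-\kappa K^2}$. Expanding the product of kernels shows that the replacement changes $\varphi_\theta^N$ by at most $(1+\epsilon)^N-1$ in $\ell^1$. For $K=\lceil C\sqrt{\log N}\rceil$ we have $\epsilon\le N^{-2}$, so the two laws of the data are within $O(1/N)$ in total variation. Le Cam's two-point bound gives the lower estimate in \eqref{eq:minimax}.
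\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The singular curve found in \cite{BEM} for linear dynamics accounts for all the non-identifiability of binary surveillance data, even when the potential is entirely unknown. It expresses the lack of a unit of prevalence, which a second threshold or a known end point supplies.

The loss caused by the binary filter appears instead in the rate. Exact observations give polynomial convergence \cite{GHR,NS}, whereas $N$ bits resolve only about $\sqrt{\log N}$ modes. For this purpose the block pseudo-likelihood is as good as the exact one, provided its blocks grow like $\log\log N$. In practice the fine structure of a fitted potential will mostly reflect the prior, which supports the use of low-dimensional models for such data.

Our identifiability results cover unbounded ranges, but the rates are proved only for bounded ones, where the frequencies $k_n$ are uniformly separated. We have not determined the rate on the whole line, nor the dependence of the constants on the sampling step.

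\end{document}
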